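\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\Equaldef}{\overset{\mathrm{def}}{=}}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{A short proof of optimal scheduling for networked estimation of
i.i.d.\ symmetric unimodal sources with energy harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sensors report to two separate estimators through a unicast network that carries one packet per time slot. Access is controlled by a scheduler with a finite energy-harvesting battery. The sources are mutually independent and i.i.d.\ in time, with symmetric and unimodal densities. Vasconcelos, Gagrani, Nayyar and Mitra proved that the finite-horizon sum of mean-squared error and communication cost is globally minimized by a threshold scheduler, together with estimators that output the center of the density whenever no packet arrives. A short, self-contained proof of this theorem is given. It rests on two facts: the least cost available in a slot is nondecreasing in the errors that silence would cause, and a reflection shows that each of these errors is stochastically smallest at the center. The proof needs no preliminary reduction of the strategies, no coordinator, no partially observed control problem and no Hardy--Littlewood inequality. For sources with finite second moments, it also covers any number of sensors, unequal weights and costs, i.i.d.\ packet drops, and dependent sources whose joint density is symmetric and unimodal in each source around a fixed center.
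\end{abstract}

\section{Introduction}

When several sensors share a wireless link, a scheduler can make good use of it by looking at the measurements before it chooses one to send. The absence of a packet then says something about the measurement that was withheld. As a result, the best estimator depends on the scheduler and the best scheduler depends on the estimator. Their joint design is a non-convex team problem, and a pair of mutual best responses need not be globally optimal.

We consider the version of this problem posed by Vasconcelos, Gagrani, Nayyar and Mitra \cite{VGNM}. The network is unicast, the horizon is finite, and each transmission uses one unit from a battery that recharges at random. The sources are independent of each other and independent and identically distributed (i.i.d.) in time, with symmetric and unimodal densities. The main theorem of \cite{VGNM} identifies a global optimum. The scheduler sends the measurement that is farthest from its center if that distance exceeds a threshold, and an estimator that receives nothing outputs the center.

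The purpose of this article is to prove that theorem directly. Whatever strategies are used, the value that an estimator would output on silence is fixed before the current measurements are drawn. The reflection that exchanges this value with the center shows that the center is at least as good for \emph{every} nondecreasing function of the error. The least cost that the scheduler can obtain, including the value of the remaining energy, is such a function. This gives a lower bound for each slot, and the threshold strategy meets all of these bounds.

\subsection{Related literature}

For one i.i.d.\ source and a limited number of transmissions, optimal thresholds were studied in \cite{Imer}. Joint optimality of threshold schedulers and Kalman-like estimators was established by majorization for a scalar Gauss--Markov source in \cite{Lipsa}, and for certain Markov sources with an energy-harvesting sensor in \cite{Nayyar}. The one-shot problem with several sensors on a unicast network was solved in \cite{VNM}. For general densities, locally optimal one-shot designs are computed in \cite{VM}. Scheduling over broadcast and multi-access erasure channels is treated in \cite{Soleymani}.

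The closest work is \cite{VGNM}, which contains the only proof of the sequential theorem that we know. That proof first reduces the scheduler's information by a Markov decision argument. It then enlarges the estimators' information and derives the form of their best responses. Next, it uses the common information approach \cite{NMT} to pass to an equivalent partially observed Markov decision process (POMDP) for a coordinator. The dynamic program of this POMDP is reduced to a finite-dimensional non-convex problem, which is solved with symmetric decreasing rearrangements and the Hardy--Littlewood inequality.

The theorem, the threshold recursion and the pointwise choice of the scheduling decision used below are due to \cite{VGNM}. Our conditioning on the whole past is in the spirit of the information expansion in that paper, and so is treating one source at a time. The remaining ingredients are classical. Lemma~\ref{lem:reflection} is a radial case of Anderson's inequality \cite{Anderson}, a form of which is also used in \cite{Nayyar}. We prove it by the two-point comparison familiar from polarization \cite{Burchard}. Adding up one-step bounds is the usual verification argument of stochastic control \cite{Kumar}. What is new here is the observation that monotonicity lets this argument be applied to the original team problem as it stands.

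\subsection{Contributions}

This article makes the following contributions:
\begin{itemize}
\item We prove \cite[Theorem 1]{VGNM} under its original hypotheses and with the same thresholds, using two elementary lemmas and one chain of three inequalities. No result from the literature is needed beyond basic integration theory.
\item For sources with finite second moments, we show that the same chain covers the extensions stated in \cite[Section IX]{VGNM}. It also allows i.i.d.\ packet drops, and dependent sources whose joint density is symmetric and unimodal in each source around a fixed center.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:problem} describes the model and Section~\ref{sec:main} states the theorem. Section~\ref{sec:thresholds} defines the thresholds and Section~\ref{sec:bound} proves their optimality. An example and the extensions follow in Sections~\ref{sec:example} and~\ref{sec:extensions}, and Section~\ref{sec:conclusions} concludes. The Appendix deals with infinite second moments.

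\subsection{Notation}

Upper case letters denote random variables, and $X_{1:t}$ stands for $(X_1,\ldots,X_t)$. The Euclidean norm is $\|\cdot\|$, and $\mathbb{I}(\cdot)$ is the indicator of a statement. Ties in an $\arg\max$ go to the smallest index.

\section{Problem statement}\label{sec:problem}

\subsection{Basic definitions}

At each time $t\in\{1,\ldots,T\}$, sensor $i\in\{1,2\}$ measures $X^i_t\in\mathbb{R}^{n_i}$, which has probability density function (pdf) $\pi_i$. We write $\mathbf{X}_t\Equaldef(X^1_t,X^2_t)$. The scheduler harvests $Z_t\in\{0,1,2,\ldots\}$ units of energy, with a law that does not depend on $t$. The random variables $X^1_t,X^2_t,Z_t$, $1\le t\le T$, are mutually independent.

The battery has an integer capacity $B\ge1$ and holds $E_t$ units at time $t$, starting from $E_1=B$. The scheduler picks $U_t\in\mathbb{U}(E_t)$, where $\mathbb{U}(0)\Equaldef\{0\}$ and $\mathbb{U}(e)\Equaldef\{0,1,2\}$ for $e\ge1$. The decision $U_t=0$ means silence, and $U_t=i$ means that $X^i_t$ is sent. The battery then moves to
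\begin{equation}\label{eq:battery}
E_{t+1}=\min\big\{E_t-\mathbb{I}(U_t\neq0)+Z_t,\;B\big\}.
\end{equation}
The network is unicast, so estimator $i$ observes
\begin{equation}
Y^i_t\Equaldef\begin{cases}X^i_t&\text{if } U_t=i\\ \varnothing&\text{if } U_t\neq i.\end{cases}
\end{equation}

\subsection{Information and strategies}

Let $\mathbf{Y}_t\Equaldef(Y^1_t,Y^2_t)$. Decisions and estimates are generated by
\begin{equation}\label{eq:strategies}
U_t=f_t(\mathbf{X}_{1:t},E_{1:t},\mathbf{Y}_{1:t-1}),\qquad \hat X^i_t=g^i_t(Y^i_{1:t}),
\end{equation}
where the maps $f_t$ and $g^i_t$ are measurable and $f_t$ respects the constraint $U_t\in\mathbb{U}(E_t)$. The sequences $\mathbf{f}=(f_t)$, $\mathbf{g}^1=(g^1_t)$ and $\mathbf{g}^2=(g^2_t)$ form a \emph{strategy profile}.

\subsection{Cost}

Each transmission costs $c\geq0$. The cost in slot $t$ and the total expected cost are
\begin{equation}\label{eq:cost}
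\rho_t\Equaldef\sum_{i\in\{1,2\}}\|X^i_t-\hat X^i_t\|^2+c\,\mathbb{I}(U_t\neq0),
\qquad
\mathcal{J}(\mathbf{f},\mathbf{g}^1,\mathbf{g}^2)\Equaldef\sum_{t=1}^T\mathbb{E}[\rho_t].
\end{equation}

\begin{problem}\label{prob:main}
Minimize $\mathcal{J}(\mathbf{f},\mathbf{g}^1,\mathbf{g}^2)$ over all strategy profiles.
\end{problem}

\section{Main result}\label{sec:main}

The hypothesis on the sources is the following.

\begin{definition}[Symmetric and unimodal functions]
A function $\pi:\mathbb{R}^n\to[0,\infty)$ is symmetric and unimodal around $a\in\mathbb{R}^n$ if $\pi(x)\ge\pi(y)$ whenever $\|x-a\|\le\|y-a\|$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{VGNM}}]\label{thm:main}
Let $\pi_1$ and $\pi_2$ be symmetric and unimodal around $a^1$ and $a^2$, respectively. There are thresholds $\tau^\star_t(e)\in[0,\infty)$, $1\le t\le T$, $1\le e\le B$, for which the following profile is globally optimal for Problem~\ref{prob:main}:
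\begin{equation}\label{eq:fstar}
f^\star_t(\mathbf{x},e)\Equaldef
\begin{cases}
0&\text{if } e=0 \text{ or } \max_i\|x^i-a^i\|\le\tau^\star_t(e)\\
\arg\max_i\|x^i-a^i\|&\text{otherwise,}
\end{cases}
\end{equation}
\begin{equation}\label{eq:gstar}
g^{i\star}_t(y^i)\Equaldef
\begin{cases}
y^i&\text{if } y^i\neq\varnothing\\
a^i&\text{if } y^i=\varnothing.
\end{cases}
\end{equation}
Here $\mathbf{x}$, $e$ and $y^i$ are the current values of $\mathbf{X}_t$, $E_t$ and $Y^i_t$.
\end{theorem}

The next two sections assume that the sources have finite second moments, as \cite{VGNM} does implicitly. The Appendix gives the few additional lines needed when they do not.

\section{Computation of the thresholds}\label{sec:thresholds}

Let $\mathbf{D}_t\Equaldef(\|X^1_t-a^1\|^2,\|X^2_t-a^2\|^2)$. Set $\mathcal{V}_{T+1}\equiv0$. For $t=T,\ldots,1$, $e\in\{0,\ldots,B\}$, $u\in\mathbb{U}(e)$ and $\mathbf{d}=(d^1,d^2)\in[0,\infty)^2$, define
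\begin{align}
\mathcal{C}_{t+1}(e)&\Equaldef\mathbb{E}\big[\mathcal{V}_{t+1}(\min\{e+Z_t,B\})\big],\label{eq:C}\\
\mathcal{Q}_t(\mathbf{d},e,u)&\Equaldef\sum_{i\neq u}d^i+c\,\mathbb{I}(u\neq0)+\mathcal{C}_{t+1}\big(e-\mathbb{I}(u\neq0)\big),\label{eq:Q}\\
\mathcal{G}_t(\mathbf{d},e)&\Equaldef\min_{u\in\mathbb{U}(e)}\mathcal{Q}_t(\mathbf{d},e,u),\label{eq:G}\\
\mathcal{V}_t(e)&\Equaldef\mathbb{E}\big[\mathcal{G}_t(\mathbf{D}_t,e)\big].\label{eq:V}
\end{align}
These quantities are nonnegative and finite. They are only definitions, and we do not presume that $\mathcal{V}_t$ is the value of any optimization problem. Being a minimum of nondecreasing functions, \emph{$\mathcal{G}_t(\mathbf{d},e)$ is nondecreasing in each $d^i$}.

\begin{lemma}\label{lem:threshold}
For $e\geq1$, the threshold
\begin{equation}\label{eq:tau}
\tau^\star_t(e)\Equaldef\sqrt{c+\mathcal{C}_{t+1}(e-1)-\mathcal{C}_{t+1}(e)}
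\end{equation}
is real. With these thresholds, for every $e\ge0$ the decision $f^\star_t(\mathbf{x},e)$ attains the minimum in \eqref{eq:G} at $d^i=\|x^i-a^i\|^2$, $i\in\{1,2\}$.
\end{lemma}

\begin{IEEEproof}
If $\mathcal{V}_{t+1}$ is nonincreasing in $e$, then so are $\mathcal{C}_{t+1}$ and $\mathcal{Q}_t$, and hence so is $\mathcal{V}_t$, because $\mathbb{U}(e)\subseteq\mathbb{U}(e+1)$. By backward induction every $\mathcal{C}_{t+1}$ is nonincreasing, so \eqref{eq:tau} is real. For $e=0$ there is only one decision. For $e\ge1$ and $i\in\{1,2\}$, we have $\mathcal{Q}_t(\mathbf{d},e,0)-\mathcal{Q}_t(\mathbf{d},e,i)=d^i-\tau^\star_t(e)^2$, which gives \eqref{eq:fstar}.
\end{IEEEproof}

\section{A lower bound for all strategy profiles}\label{sec:bound}

Symmetry and unimodality enter only through the next lemma.

\begin{lemma}\label{lem:reflection}
Let $\pi$ be symmetric and unimodal around $a\in\mathbb{R}^n$, and let $h:[0,\infty)\to[0,\infty)$ be nondecreasing. For every $b\in\mathbb{R}^n$,
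\begin{equation}
\int h(\|x-b\|^2)\,\pi(x)\,dx\;\ge\;\int h(\|x-a\|^2)\,\pi(x)\,dx.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $h_a(x)=h(\|x-a\|^2)$ and $h_b(x)=h(\|x-b\|^2)$. The reflection $x'=a+b-x$ preserves Lebesgue measure and exchanges the distances to $a$ and $b$, so $h_a(x')=h_b(x)$ and $h_b(x')=h_a(x)$. If $\|x-a\|\le\|x-b\|=\|x'-a\|$, then $h_b(x)\ge h_a(x)$ and $\pi(x)\ge\pi(x')$. Otherwise both inequalities are reversed. In either case $\big(h_b(x)-h_a(x)\big)\big(\pi(x)-\pi(x')\big)\ge0$, that is,
\begin{equation}
h_b(x)\pi(x)+h_b(x')\pi(x')\;\ge\;h_a(x)\pi(x)+h_a(x')\pi(x').
\end{equation}
Integrate over $x$ and divide by two.
\end{IEEEproof}

Theorem~\ref{thm:main} now follows from a single computation.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix any strategy profile and any $t$. Condition on a realization of the past $H_t\Equaldef(\mathbf{X}_{1:t-1},Z_{1:t-1})$, and write $\mathbb{E}_t$ for the conditional expectation. By \eqref{eq:battery}--\eqref{eq:strategies}, the past determines the battery level $E_t=e$ and the points
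\begin{equation}
b^i\Equaldef g^i_t(Y^i_{1:t-1},\varnothing),\qquad i\in\{1,2\},
\end{equation}
and it makes $U_t$ a function of $\mathbf{X}_t$. Under this conditioning, $X^1_t$, $X^2_t$ and $Z_t$ remain independent and keep their laws. Let $\tilde{\mathbf{D}}_t\Equaldef(\|X^1_t-b^1\|^2,\|X^2_t-b^2\|^2)$. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
\mathbb{E}_t\big[\rho_t+\mathcal{V}_{t+1}(E_{t+1})\big]
&\overset{(a)}{\ge}\mathbb{E}_t\big[\mathcal{Q}_t(\tilde{\mathbf{D}}_t,e,U_t)\big]\\
&\overset{(b)}{\ge}\mathbb{E}_t\big[\mathcal{G}_t(\tilde{\mathbf{D}}_t,e)\big]\\
&\overset{(c)}{\ge}\mathbb{E}_t\big[\mathcal{G}_t(\mathbf{D}_t,e)\big]=\mathcal{V}_t(e).
\end{aligned}
\end{equation}
In $(a)$, each estimator $i\neq U_t$ observes $\varnothing$ and outputs $b^i$, the error of an estimator that receives a packet is bounded below by zero, and $Z_t$ is averaged out using \eqref{eq:battery} and \eqref{eq:C}. Step $(b)$ is the definition \eqref{eq:G}. For $(c)$, recall that $\mathcal{G}_t$ is nondecreasing in each $d^i$. Lemma~\ref{lem:reflection}, applied with $X^2_t$ held fixed, replaces $b^1$ by $a^1$. Applied again with $X^1_t$ held fixed, it replaces $b^2$ by $a^2$.

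Averaging over $H_t$ gives $\mathbb{E}[\rho_t]+\mathbb{E}[\mathcal{V}_{t+1}(E_{t+1})]\ge\mathbb{E}[\mathcal{V}_t(E_t)]$. Chaining these inequalities from $t=1$ to $t=T$ yields
\begin{equation}\label{eq:bound}
\mathcal{J}(\mathbf{f},\mathbf{g}^1,\mathbf{g}^2)\ge\mathcal{V}_1(B).
\end{equation}

For the profile $(\mathbf{f}^\star,\mathbf{g}^{1\star},\mathbf{g}^{2\star})$, step $(a)$ is an equality because received values are reproduced exactly, $(c)$ is an equality because $b^i=a^i$, and $(b)$ is an equality by Lemma~\ref{lem:threshold}. This profile therefore attains the bound \eqref{eq:bound}.
\end{IEEEproof}

\begin{remark}
Signaling is fully allowed in this proof, since $b^i$ may be any function of the past and $U_t$ any feasible function of the past and of $\mathbf{X}_t$. The unicast assumption is used in $(a)$. Estimator $i$ cannot distinguish $U_t=0$ from a transmission to the other estimator, so one point $b^i$ serves both cases.
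\end{remark}

\section{An illustrative example}\label{sec:example}

For $e\ge1$, the proof of Lemma~\ref{lem:threshold} shows that $\mathcal{G}_t(\mathbf{d},e)=d^1+d^2+\mathcal{C}_{t+1}(e)-\max\{0,\max_i d^i-\tau^\star_t(e)^2\}$. Writing $D^i_t$ for the components of $\mathbf{D}_t$, we obtain, in any dimension and for finite second moments,
\begin{equation}\label{eq:1d}
\mathcal{V}_t(e)=\mathbb{E}[D^1_t+D^2_t]+\mathcal{C}_{t+1}(e)-\int_{\tau^\star_t(e)^2}^\infty\big(1-\mathbb{P}(D^1_t\le s)\,\mathbb{P}(D^2_t\le s)\big)\,ds.
\end{equation}
For $e=0$, the integral is omitted.

\begin{example}[Planar Gaussian sources]
Let both sources be Gaussian on $\mathbb{R}^2$ with covariance $\frac12I$. Each $D^i_t$ is exponential with mean one, and the integral in \eqref{eq:1d} equals $2\exp(-\tau^2)-\frac12\exp(-2\tau^2)$ with $\tau=\tau^\star_t(e)$. Take $T=2$, $B=1$, $c=0$ and $Z_t=0$. Then $\tau^\star_2(1)=0$, $\mathcal{V}_2(0)=2$ and $\mathcal{V}_2(1)=\frac12$, so $\tau^\star_1(1)=\sqrt{3/2}$. The optimal cost is $\mathcal{V}_1(1)=\frac52-2\exp(-\frac32)+\frac12\exp(-3)\approx2.079$. Sending one measurement chosen in advance costs $3$.
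\end{example}

\section{Extensions}\label{sec:extensions}

The chain \eqref{eq:chain} uses little about $\mathcal{Q}_t$ beyond its monotonicity in $\mathbf{d}$. This allows the following changes to the model, all at once.

\begin{itemize}
\item \emph{Sources.} There are $N$ sensor-estimator pairs, and $\mathbb{U}(e)=\{0,\ldots,N\}$ for $e\ge1$. The vectors $\mathbf{X}_t$ are i.i.d.\ and independent of the harvesting process, with finite second moments and joint pdf $\pi$. There are points $a^1,\ldots,a^N$ such that, for every $i$ and all values of the other arguments, $x^i\mapsto\pi(\mathbf{x})$ is symmetric and unimodal around $a^i$.
\item \emph{Cost.} The cost in slot $t$ is $\rho_t=\sum_i w_i\|X^i_t-\hat X^i_t\|^2+c_{U_t}$, where $w_i,c_i\ge0$ and $c_0=0$.
\item \emph{Packet drops.} Estimator $i$ observes $X^i_t$ if $U_t=i$ and $S^i_t=1$, and observes $\varnothing$ otherwise. The binary vectors $\mathbf{S}_t=(S^1_t,\ldots,S^N_t)$ are i.i.d.\ and independent of the sources and of the harvesting process, with $\mathbb{P}(S^i_t=1)=q_i$. A dropped packet still uses energy. Strategies have the form \eqref{eq:strategies}.
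\end{itemize}

Let $\mathbf{D}_t$ have components $\|X^i_t-a^i\|^2$, $1\le i\le N$. Define $\mathcal{C}_{t+1}$, $\mathcal{G}_t$ and $\mathcal{V}_t$ as before, with \eqref{eq:Q} replaced by
\begin{equation}\label{eq:Qgeneral}
\mathcal{Q}_t(\mathbf{d},e,u)\Equaldef\sum_{i=1}^N w_i\big(1-q_i\mathbb{I}(u=i)\big)d^i+c_u+\mathcal{C}_{t+1}\big(e-\mathbb{I}(u\neq0)\big).
\end{equation}

\begin{theorem}\label{thm:general}
In the model of this section, let $m_i(\mathbf{x})\Equaldef q_iw_i\|x^i-a^i\|^2-c_i$. The estimators \eqref{eq:gstar} and the scheduler
\begin{equation}\label{eq:fgeneral}
f^\star_t(\mathbf{x},e)\Equaldef
\begin{cases}
0&\text{if } e=0 \text{ or } \max_i m_i(\mathbf{x})\le\mathcal{C}_{t+1}(e-1)-\mathcal{C}_{t+1}(e)\\
\arg\max_i m_i(\mathbf{x})&\text{otherwise}
\end{cases}
\end{equation}
are globally optimal, and their cost is $\mathcal{V}_1(B)$.
\end{theorem}

\begin{IEEEproof}
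Add $\mathbf{S}_{1:t-1}$ to $H_t$, and define $b^i$ and $\tilde{\mathbf{D}}_t$ as before. Given $H_t$ and $\mathbf{X}_t$, estimator $i$ observes $\varnothing$ with probability $1-q_i\mathbb{I}(U_t=i)$, which proves $(a)$ in \eqref{eq:chain}. Step $(b)$ is unchanged. The coefficients of the $d^i$ in \eqref{eq:Qgeneral} are nonnegative, so $\mathcal{G}_t$ is nondecreasing in each $d^i$. Applying Lemma~\ref{lem:reflection} to $x^i\mapsto\pi(\mathbf{x})$ for $i=1,\ldots,N$ in turn gives $(c)$. Hence \eqref{eq:bound} holds.

For $e\geq1$ and $d^i=\|x^i-a^i\|^2$, we have
\[
\mathcal{Q}_t(\mathbf{d},e,0)-\mathcal{Q}_t(\mathbf{d},e,i)=m_i(\mathbf{x})-\big(\mathcal{C}_{t+1}(e-1)-\mathcal{C}_{t+1}(e)\big).
\]
Thus \eqref{eq:fgeneral} attains the minimum in \eqref{eq:G}, and the stated profile makes all three steps equalities.
\end{IEEEproof}

\begin{remark}
Independent sources with $q_i=1$ give the extensions stated in \cite[Section IX]{VGNM}. A dependent example is the Student density proportional to $(1+\sum_i\|x^i-a^i\|^2)^{-k}$ with $k>1+\frac12\sum_i n_i$. The symmetry hypothesis forces distinct sources to be uncorrelated, so Theorem~\ref{thm:general} does not cover correlated ones.
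\end{remark}

\section{Conclusions}\label{sec:conclusions}

For independent i.i.d.\ sources with symmetric and unimodal densities on a unicast network, the global optimality theorem of \cite{VGNM} follows from one reflection and one conditional expectation per slot. The reflection handles every nondecreasing function of the error at once, so the shape of the non-convex objective never has to be examined.

The argument depends on the current measurements being independent of the past, and on a center that does not move with the other measurements. It therefore does not settle the cases of Gauss--Markov or correlated sources raised in \cite{VGNM}.

\appendix[Sources with infinite second moments]

Suppose that $\mathbb{E}[D^1_t+D^2_t]=\infty$, and read \eqref{eq:C}--\eqref{eq:V} in $[0,\infty]$. The functions $\mathcal{C}_{t+1}$ are still nonincreasing, by the same induction. Lemma~\ref{lem:reflection} extends to $[0,\infty]$-valued $h$ by applying it to $\min\{h,k\}$ and letting $k\to\infty$. The derivation of \eqref{eq:chain} and \eqref{eq:bound} involves no subtraction, so both remain valid.

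It remains to choose the thresholds so that \eqref{eq:chain} is tight. For $e=0$ there is nothing to choose. If $e\ge1$ and $\mathcal{C}_{t+1}(e-1)<\infty$, then $\mathcal{C}_{t+1}(e)<\infty$, and \eqref{eq:tau} works as before. If $e\geq1$ and $\mathcal{C}_{t+1}(e-1)=\infty$, set $\tau^\star_t(e)=0$. In this case $\mathcal{G}_t(\mathbf{d},e)=\mathcal{Q}_t(\mathbf{d},e,0)\ge d^1+d^2$, so $\mathcal{V}_t(e)=\infty$ and every term of \eqref{eq:chain} equals $\infty$. The profile of Theorem~\ref{thm:main} therefore attains \eqref{eq:bound} in all cases.

\end{document}
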